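# Errors of Vanishing Variance for LWE and Private Stream Aggregation, from Lattice and Decoding Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valovich and Aldà built a Private Stream Aggregation (PSA) scheme in which one Skellam variable serves both as the Learning with Errors (LWE) error and as the noise for differential privacy. With key dimension $\kappa$ and $\lambda$ samples, their hardness proof needs variance above $\lambda^2\kappa$. We determine how far this can be lowered, for polynomial prime moduli and any polynomial number of samples.

Assume standard LWE and low-noise Learning Parity with Noise (LPN) over prime fields, and fix any $\zeta>0$. We show that LWE is hard for a short, reproducible error of variance at most $\kappa^{-1+\zeta}$, and that the scheme is secure with such an error of variance at most $\kappa^{-1/2+\zeta}$. Unconditional attacks show that no error distribution improves either exponent.

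Assume in addition that planted vector $t$-SUM is hard whenever $t\to\infty$. Then Skellam errors of variance $\kappa^{-o(1)}$ suffice. Moreover, for a growing modulus, LWE with discrete Gaussian errors of parameter $\sigma$ is hard for all polynomial $\lambda$ exactly when $\sigma^2\log\kappa\to\infty$, which matches the Arora–Ge attack.

Our main tool is an LPN-based reduction that lets one omit an LWE error whenever adding it would increase each probability by only a small polynomial factor.

## 1 Introduction

In Private Stream Aggregation [22], each of $n$ users sends one ciphertext per time-step to an untrusted aggregator. The aggregator should learn a noisy sum of the users' values and nothing else. If encryption is based on LWE, every ciphertext already contains an error, and it is natural to use that error for differential privacy too.

The two uses pull in opposite directions. Privacy asks for a fixed amount of noise in total, so each user's share of the variance shrinks like $1/n$. Hardness proofs for LWE ask for a wide error in every ciphertext. In this work we ask how small that error can be.

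**Related Work.** The design is due to Valovich and Aldà [24]. Using lossy codes, they proved LWE hard for Skellam errors of variance $4\lambda^2\kappa s^2$, where $s=\omega(\log\kappa)$. For data in a range of length $w$ they obtained the error bound $O(\lambda s\sqrt{\kappa n}+\lambda w)$, and described it as a trade-off between security and accuracy.

Regev's reduction [21] allows any polynomial number of samples, with Gaussian errors of variance $\Theta(\kappa)$. Padding the dimension lowers this to $\kappa^\zeta$. Under subexponential assumptions, padding or sparse secrets [14] lower it further, but the variance still grows. The reductions for other distributions in [3, 9, 17] tie the error to the number of samples. In particular, Micciancio and Peikert [17] reach binary errors with $\kappa+O(\kappa/\log\kappa)$ samples.

LPN errors are rare but uniform modulo $q$, so a single one destroys a sum. Ghosal et al. [10] proposed errors that are both short and sparse as a new assumption. We know of no earlier reduction from established problems that gives bounded variance for large moduli and superlinearly many samples.

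The closest work to our lower bound is that of Bitzer et al. [6]. For LPN-based aggregation, they show that leaking the sum of two errors effectively squares the noise rate. Our attack on the scheme applies their observation to arbitrary errors.

**Contributions.** First, we find the optimal variance up to a factor $\kappa^\zeta$, assuming LWE and low-noise LPN. It is $\kappa^{-1}$ for the LWE problem and $\kappa^{-1/2}$ for the scheme of [24]. Thus longer keys permit less noise. In particular, $\kappa^{1/2-\zeta}$ users can split the noise of a trusted curator among themselves and use their shares as their only LWE errors.

Second, we treat the Skellam and discrete Gaussian distributions themselves. Their light tails require one more assumption, on planted $t$-SUM. With it, the Skellam variance drops from above $\lambda^2\kappa$ to $\kappa^{-o(1)}$, and we obtain the exact threshold for Gaussian errors. For small moduli, a strong subexponential form of LWE can replace this assumption and still gives vanishing variance.

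Both results come from one reduction. The Rényi divergence argument of [3] removes an error $D$ from $D*\chi$ if $D*\chi\le K\chi$, but loses a factor $K^\lambda$. Under LPN we allow $K=\kappa^{1-\zeta}$, whatever the polynomial $\lambda$.

The idea is to write $\chi$ as a mixture in which a few *flagged* samples carry a real LWE error. Every error value, including $0$, may come from a flagged sample, so the flags remain unpredictable even given all errors. LPN then lets us alter the public matrix so that part of the secret acts only on flagged samples. By LWE these samples look like uniform outliers, and what remains is again an LPN instance.

**Other Related Work.** Schemes such as [4, 5] encode the plaintext so that decryption removes the LWE error, at the price of a larger modulus. Our bounds on accuracy do not concern them. Stevens et al. [23] aggregate with errors of constant width and estimate security from known attacks. Switching the public matrix to a structured one goes back to [12], and hidden subspaces with outliers to [8].

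## 2 Preliminaries

**Notation 1.** The key dimension $\kappa$ is also the security parameter. The prime $q$ and the integers $n\ge2$, $\lambda>3\kappa$ and $w\geq 1$ are arbitrary polynomially bounded functions of $\kappa$. Logarithms are natural. Integer errors are reduced modulo $q$ when used.

**Notation 2.** A problem is *hard* if every polynomial-size circuit family has negligible advantage. Our reductions store real numbers and tables of probabilities with $\mathrm{poly}(\kappa)$ bits of precision. We omit the resulting negligible terms.

### 2.1 Problem statement

For a distribution $\chi$ on $\mathbb Z$, let $\Sigma_\chi$ be the following scheme from [24]. The rows $\mathbf a_1,\dots,\mathbf a_\lambda$ of a public matrix $\mathbf A$ and the user keys $\mathbf s_1,\dots,\mathbf s_n$ are uniform in $\mathbb Z_q^\kappa$. The aggregator holds $\mathbf s_0=-\sum_i\mathbf s_i$. At time $j$, user $i$ encrypts $x_{i,j}\in\{0,\dots,w\}$ as
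$$c_{i,j}=\langle\mathbf a_j,\mathbf s_i\rangle+e_{i,j}+x_{i,j}\pmod q,$$
where $e_{i,j}\leftarrow\chi$ is drawn once for each pair $(i,j)$. Decryption yields $\sum_i(x_{i,j}+e_{i,j})$ modulo $q$. We ask for which $\chi$ this scheme is secure.

### 2.2 Definitions

**Definition 1 (Non-adaptive Aggregator Obliviousness, as in [24]).** The adversary receives $\mathbf A$ and $\mathbf s_0$, chooses a set $U$ of uncompromised users, and receives all other keys. It may request encryptions by users in $U$ at all times except a challenge time of its choice. For that time it submits two tuples $(x_i^{[0]})_{i\in U}$ and $(x_i^{[1]})_{i\in U}$ with equal sums, and receives encryptions of a random one. The scheme is *secure* if guessing which one is hard.

The scheme preserves *computational $\epsilon$-differential privacy* ($\epsilon$-CDP) [18] if the following holds. For adjacent inputs of the uncompromised users, the probabilities that an efficient test accepts the aggregator's view differ by at most a factor $e^\epsilon$ and a negligible additive term.

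**Definition 2 (DLWE with hints).** Let $P$ be a distribution on pairs $(e,h)\in\mathbb Z_q^2$. The problem $\mathrm{DLWE}(\kappa,\lambda,q,P)$ is to distinguish $(\mathbf A,\mathbf{As}+\mathbf e,\mathbf h)$ from $(\mathbf A,\mathbf u,\mathbf h)$. Here $\mathbf A\in\mathbb Z_q^{\lambda\times\kappa}$, $\mathbf s$ and $\mathbf u$ are uniform, and the pairs $(e_j,h_j)\leftarrow P$ are independent.

A constant hint gives the usual problem $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$. We write $\chi^+$ for the law of $(e,e+e')$ with independent $e,e'\leftarrow\chi$.

**Definition 3 (Error distributions).**

- The *Skellam distribution* $\mathrm{Sk}(\mu)$ is the law of the difference of two independent Poisson variables of mean $\mu/2$. Its variance is $\mu$.
- The *discrete Gaussian* $\mathrm{DG}(\sigma)$ gives $x\in\mathbb Z$ mass proportional to $e^{-x^2/2\sigma^2}$.
- The *Pólya difference* $\mathrm{Pol}(\theta,\alpha)$ is the law of the difference of two independent variables with mass function
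$$f(k)=\binom{k+\theta-1}{k}(1-e^{-\alpha})^\theta e^{-\alpha k},\qquad k\ge0.$$
Its variance is $\theta/(2\sinh^2(\alpha/2))\le2\theta/\alpha^2$.
- $\mathrm{Ber}_\eta$ is uniform on $\mathbb Z_q$ with probability $\eta$, and $0$ otherwise.

The Skellam and Pólya families are *reproducible*: $\mu$ and $\theta$ add under convolution. The law $\mathrm{Pol}(1,\alpha)$ has mass proportional to $e^{-\alpha|x|}$ and is the noise of the geometric mechanism [11]. Splitting it into Pólya shares is a known technique [13].

**Assumptions.** A sample of $\mathrm{LWE}(m,Q)$ is $(\mathbf b,\langle\mathbf b,\mathbf c\rangle/Q+f\bmod1)$. The secret $\mathbf c$ and the vector $\mathbf b$ are uniform in $\mathbb Z_Q^m$, and $f\leftarrow\mathcal N(0,m/Q^2)$. The task is to distinguish such samples from uniform ones.

- **(LWE)** For primes $m\le Q\le\mathrm{poly}(m)$, the problem $\mathrm{LWE}(m,Q)$ is hard with polynomially many samples.
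- **(LPN)** For every constant $\xi\in(0,1)$ and primes $q\le\mathrm{poly}(k)$, the problem $\mathrm{DLWE}(k,\mathrm{poly}(k),q,\mathrm{Ber}_\eta)$ is hard for $\eta=k^{-1+\xi}$.

(LWE) follows from the worst-case quantum hardness of approximating GapSVP or SIVP within polynomial factors [19, 21]. LPN over prime fields with inverse-polynomial noise is used, for example, in [15].

Some results need one of two further assumptions. Let $Z_{t,N}\subset\{0,1\}^{tN}$ consist of the vectors with exactly one $1$ in each of $t$ blocks of length $N$.

- **(SUM)** There is a constant $c_0>0$ such that $(\mathbf C,\mathbf{Cz})$ is hard to distinguish from uniform whenever $t\to\infty$ and $t\le\log N$. Here $m=\lceil N^{c_0}\rceil$, $Q\le\mathrm{poly}(N)$ is prime, and $\mathbf C\in\mathbb Z_Q^{m\times tN}$ and $\mathbf z\in Z_{t,N}$ are uniform.
- **(xLWE)** There are constants $b_0>0$ and $b_1>2/3$ such that, for large $m$ and primes $m\le Q\le2^{m^{b_0}}$, circuits of size $2^{m^{b_1}}$ have advantage at most $2^{-m^{b_1}}$ against $\mathrm{LWE}(m,Q)$.

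(SUM) is a low-density version of planted vector $t$-SUM (see [1]), that is, of decoding a random code from $t$ unit errors. For $c_0<1$, the attacks we know take time $N^{\Omega(t)}$. We know no reduction to it from (LWE) and (LPN).

## 3 Main Results

**Theorem 1 (Optimal variance).**

1. Assume (LWE) and (LPN), and fix $\zeta\in(0,1/2)$. There are Pólya differences $\chi_1,\chi_2$, depending only on $\kappa$ and $\zeta$, with
$$\operatorname{Var}\chi_1\le\kappa^{-1+\zeta},\qquad\operatorname{Var}\chi_2\le\kappa^{-1/2+\zeta},$$
such that $\mathrm{DLWE}(\kappa,\lambda,q,\chi_1)$ is hard and $\Sigma_{\chi_2}$ is secure. Both errors are bounded by $\kappa^\zeta$ except with negligible probability.
2. Let $\chi$ be any distribution on $\mathbb Z$, of variance $V$. If $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ is hard, then $V=\omega(\log\kappa/\kappa)$. If $\Sigma_\chi$ is secure, then $V=\omega(\sqrt{\log\kappa/\kappa})$.

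**Theorem 2 (Skellam and Gaussian errors).** Let $\chi$ be $\mathrm{Sk}(\mu)$ or $\mathrm{DG}(\sigma)$.

1. Assume (LWE), (LPN) and (SUM). If $\mu\ge\kappa^{-o(1)}$, respectively $\sigma^2\log\kappa\to\infty$, then $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ is hard and $\Sigma_\chi$ is secure.
2. Assume (xLWE) and (LPN). There is a constant $c>0$ such that the same conclusion holds when $q\le\exp(\log^c\kappa)$ and $\mu\ge\exp(-\log^c\kappa)$, respectively $\sigma^2\ge\log^{-c}\kappa$.
3. If $q\to\infty$ and $\sigma^2\log\kappa\not\to\infty$, then $\mathrm{DLWE}(\kappa,\lambda,q,\mathrm{DG}(\sigma))$ is not hard for some polynomial $\lambda$.

Section 4 gives the general reduction. Section 5 applies it to the scheme and gives the attacks.

## 4 From Narrow Errors to Errors of Vanishing Variance

### 4.1 From LPN to subspaces with outliers

We first turn independent LPN errors into error vectors that are either zero or uniform.

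**Lemma 1.** Let $\tau_1,\dots,\tau_\lambda\in[L\eta,1]$ be given. There is an efficient map that takes $L\lambda$ samples with secret $\mathbf v\in\mathbb Z_q^k$ and error $\mathrm{Ber}_\eta$ to
$$(\mathbf B_j,\ \mathbf B_j\mathbf v+\beta_j\mathbf w_j),\qquad j=1,\dots,\lambda.$$
Here $\mathbf B_j\in\mathbb Z_q^{L\times k}$ and $\mathbf w_j\in\mathbb Z_q^L$ are uniform, $\beta_j$ is a bit of mean $\tau_j$, and all of these are independent. The map takes uniform inputs to uniform outputs.

*Proof.* Write $L$ samples as $(\mathbf B,\mathbf{Bv}+\mathbf f)$, and multiply both parts by a fresh uniform $\mathbf G\in\mathrm{GL}_L(\mathbb Z_q)$. The matrix $\mathbf{GB}$ is uniform and independent of $\mathbf{Gf}$. Conditioned on $\mathbf f\ne0$, the vector $\mathbf{Gf}$ is uniform among non-zero vectors. So $\mathbf{Gf}$ is distributed as $\beta\mathbf w$, with
$$\Pr[\beta=1]=\tau_0:=\frac{\Pr[\mathbf f\ne0]}{1-q^{-L}}\le\frac{L\eta(1-1/q)}{1-q^{-L}}\le L\eta.$$
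Now add a fresh uniform vector with probability $\tau'$, where $(1-\tau_0)(1-\tau')=1-\tau_j$. Both steps preserve the uniform distribution. ∎

### 4.2 Omitting the LWE error

Write $\mathrm{Adv}(\kappa,\lambda,P)$ for the best advantage of circuits of a given size against $\mathrm{DLWE}(\kappa,\lambda,q,P)$.

**Theorem 3 (Error omission).** Let $(e,h)\leftarrow P$ and $g\leftarrow D$ be independent, and let $K\ge2$. Suppose that
$$\Pr[(e+g,h)\in S]\le K\Pr[(e,h)\in S]+\delta\qquad\text{for all }S\subseteq\mathbb Z_q^2.\tag{1}$$
If $\kappa\ge(\ell+1)k+\ell$ and $\eta\le D(0)/(K(\ell+1))$, then
$$\mathrm{Adv}(\kappa,\lambda,P)\le\mathrm{Adv}(\ell,\lambda,D)+2\,\mathrm{Adv}(k,(\ell+1)\lambda,\mathrm{Ber}_\eta)+\lambda\delta.$$
The circuits on the right are larger by $\mathrm{poly}(\kappa,\lambda,q)$.

*Proof.* We may assume $\kappa=(\ell+1)k+\ell$, since a reduction can append uniform coordinates with a secret of its own.

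*The flags.* Let $P'$ be the law of $(e+g,h)$, and let $M=\min\{P,P'/K\}$ pointwise. Since $P'\ge D(0)P$, we have
$$(\ell+1)\eta\,P\le\frac{D(0)}{K}P\le M\le P.\tag{2}$$
The *real law* of $(e,h,\beta)$ draws $(e,h)\leftarrow P$ and sets the flag $\beta=1$ with probability $M(e,h)/P(e,h)$.

The hint has the same marginal under $P$ and $P'$. Hence $\Pr[\beta=1\mid h]\le1/K$, and we can define $R_h$ as the law of $e$ given $h$ and $\beta=0$.

The *ideal law* draws $h$ from its marginal and an independent bit $\beta$ of mean $1/K$. It then draws $r\leftarrow P(\cdot\mid h)$ if $\beta=1$, and $r\leftarrow R_h$ if $\beta=0$. Finally it sets $e=r+\beta g$ with an independent $g\leftarrow D$.

On $\{\beta=1\}$ the ideal mass function is $P'/K\ge M$. On $\{\beta=0\}$ it is at most the real mass function $P-M$. The statistical distance between the two laws is therefore $\sum(P'/K-P)_+$, which is at most $\delta$ by (1).

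*The games.* Split the secret into $\mathbf S\in\mathbb Z_q^{\ell\times k}$, $\mathbf s'\in\mathbb Z_q^k$ and $\mathbf z\in\mathbb Z_q^\ell$. Split each public vector into $(\mathbf B,\mathbf b,\mathbf a)$ in the same way. We describe one sample $(\mathbf B,\mathbf b,\mathbf a,y,h)$. The secrets, including $\mathbf v$ below, are shared by all samples, and everything else is fresh.

**Game 0.** This is the LWE distribution:
$$y=\langle\mathbf B,\mathbf S\rangle+\langle\mathbf b,\mathbf s'\rangle+\langle\mathbf a,\mathbf z\rangle+e.$$

**Game 1.** Draw $(e,h,\beta)$ from the real law, and set $\mathbf a=\mathbf{Bv}+\beta\mathbf w$ with uniform $\mathbf v$ and $\mathbf w$. Compute $y$ as before.

To compare the two games, a reduction chooses $\mathbf S,\mathbf s',\mathbf z$, all $\mathbf b_j$ and all $(e_j,h_j)$ itself. It obtains the pairs $(\mathbf B_j,\mathbf a_j)$ from Lemma 1 with $L=\ell$ and $\tau_j=M(e_j,h_j)/P(e_j,h_j)$. These rates are admissible by (2), and the reduction does not need to know the flags. This step costs one LPN advantage.

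**Game 2.** Use the ideal law instead. This costs at most $\lambda\delta$. With $\mathbf S'=\mathbf S+\mathbf z\mathbf v^{\mathsf T}$, we now have
$$\mathbf a=\mathbf{Bv}+\beta\mathbf w,\qquad y=\langle\mathbf B,\mathbf S'\rangle+\langle\mathbf b,\mathbf s'\rangle+r+\beta\,(\langle\mathbf w,\mathbf z\rangle+g).$$
The variables $\mathbf S',\mathbf s',\mathbf v,\mathbf z$ are independent and uniform. So $\mathbf z$ enters only through the pairs $(\mathbf w,\langle\mathbf w,\mathbf z\rangle+g)$.

**Game 3.** Replace these pairs by uniform pairs $(\mathbf w,u)$. A reduction can choose all other variables, including the flags, so this costs $\mathrm{Adv}(\ell,\lambda,D)$.

When $\beta=1$, the value $r$ is now masked by $u$. We may therefore draw $r\leftarrow R_h$ for both values of $\beta$ without changing the game. The pair $(r,h)$ is then independent of $\beta$.

**Game 4.** Let $(\mathbf B,\mathbf b,\mathbf a,y)$ be uniform and independent of $h$.

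To compare this with Game 3, apply Lemma 1 with $L=\ell+1$ and all rates equal to $1/K$. Separating the last row gives
$$(\mathbf B,\ \mathbf b,\ \mathbf{Bv}+\beta\mathbf w,\ \langle\mathbf b,\mathbf v\rangle+\beta u).$$
The reduction chooses uniform $\mathbf S',\mathbf s''$ once, and $(r,h)$ for each sample. It adds $\langle\mathbf B,\mathbf S'\rangle+\langle\mathbf b,\mathbf s''\rangle+r$ to the last entry. LPN inputs give Game 3, where $\mathbf s'=\mathbf v+\mathbf s''$ is uniform and independent of $\mathbf v$. Uniform inputs give Game 4. This costs the second LPN advantage. ∎

### 4.3 Hardness for flat errors

To apply Theorem 3 we need a narrow hard error $D$, and a target $\chi$ whose probabilities do not change too much over the range of $D$.

**Definition 4 (Base).** A *base of width $t$ and dimension $\ell$* is a distribution $D$ on $\mathbb Z$ with three properties:

- its mass outside $[-t,t]$ is negligible in $\kappa$;
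- $D(0)\ge1/(3t)$;
- circuits of size $\mathrm{poly}(\kappa)$ have advantage negligible in $\kappa$ against $\mathrm{DLWE}(\ell,\lambda,q,D)$.

**Definition 5 (Flatness).** A distribution $\chi$ is *$(t,K)$-flat* if there is a negligible $\delta$ such that, for $e\leftarrow\chi$, all integers $|g|\le t$ and all $S\subseteq\mathbb Z$,
$$\Pr[e+g\in S]\le K\Pr[e\in S]+\delta.$$

Flatness survives adding an independent variable and reducing modulo $q$. Since $K$ will be large, a flat distribution can have almost all of its mass at $0$.

**Lemma 2 (Existence of bases).** For every constant $\xi>0$, there is a base of dimension at most $\kappa^\xi$ and width $t$ in each of the following cases.

1. (LWE) holds and $t=\lfloor\kappa^\xi/2\rfloor$.
2. (LWE) and (SUM) hold, $t\to\infty$ and $t\le\log\log\kappa$.
3. (xLWE) holds, $q\le\exp(\log^c\kappa)$ and $t=\lceil\log^{1/2-c}\kappa\rceil$. Here $c\in(0,1/4)$ depends only on $b_0,b_1$.

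The proof adapts known reductions for binary and sparse secrets and is given in Appendix B.

**Lemma 3 (Flat errors are hard).** Assume (LPN) and fix $\zeta\in(0,1/2)$. Suppose there is a base of width $t$ and dimension $\ell$ with $t,\ell\le\kappa^{\zeta/4}$.

1. If $\chi$ is $(t,\kappa^{1-\zeta})$-flat, then $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ is hard.
2. If $\chi$ is $(t,\kappa^{(1-\zeta)/2})$-flat, then $\mathrm{DLWE}(\kappa,\lambda,q,\chi^+)$ is hard.

*Proof.* Put $K=\kappa^{1-\zeta}$. In the first case, averaging over $g\leftarrow D$ gives (1) with negligible $\delta$.

In the second case, adding $g$ to the first entry of $(e,e+e')$ amounts to replacing $(e,e')$ by $(e+g,e'-g)$. We apply flatness to $e$ and then to $e'$, and average over $g$. This again gives (1) with negligible $\delta$.

Let $k=\lfloor\kappa/(3\ell)\rfloor$. For large $\kappa$ we have $(\ell+1)k+\ell\le\kappa$, $k\ge\sqrt\kappa$, and
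$$k\cdot\frac{D(0)}{K(\ell+1)}\ge\frac{\kappa}{4\ell}\cdot\frac1{6t\ell K}\ge\frac{\kappa^{\zeta/4}}{24}\ge k^{\zeta/5}.$$
So Theorem 3 applies with $\eta=k^{-1+\zeta/5}$, and all three terms of its bound are negligible. ∎

**Remark 1.** Some LPN assumption is unavoidable. Suppose $\chi$ is non-zero modulo $q$ with probability $p\le 1/2$. Multiplying each sample by a uniform non-zero scalar turns the error into $\mathrm{Ber}_\eta$ with $\eta\le2p$. Hardness for $\chi$ thus implies hardness of LPN at that rate.

## 5 A PSA Scheme with Errors of Vanishing Variance

### 5.1 Flat distributions

The following estimates are proved in Appendix A.

**Lemma 4.** Let $t\ge1$ be an integer.

1. For $\theta\le1$, the distribution $\mathrm{Pol}(\theta,\alpha)$ is $(t,\,te^{\alpha t}/\theta)$-flat.
2. For $t\le\log\kappa$, the distribution $\mathrm{Sk}(\mu)$ is $(t,\,2(4\log\kappa/\min\{\mu,1\})^t)$-flat.
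3. For $t=o(\sigma\sqrt{\log\kappa})$, the distribution $\mathrm{DG}(\sigma)$ is $(t,\kappa^{o(1)})$-flat.

### 5.2 Security of the scheme

An aggregator who knows the data learns the sum of the errors. We account for this with a hybrid argument as in [5, 6].

**Lemma 5.** If $\mathrm{DLWE}(\kappa,\lambda,q,\chi^+)$ is hard, then $\Sigma_\chi$ is secure. Moreover, the aggregator's view is indistinguishable from one computed from the compromised users' data and the sums $\sum_{i\in U}(x_{i,j}+e_{i,j})$.

*Proof.* Once $U$ is chosen, rename its members $1,\dots,u$. The adversary knows $\bar{\mathbf s}=\sum_{i\in U}\mathbf s_i$. Given its view so far, the keys $\mathbf s_1,\dots,\mathbf s_{u-1}$ are independent and uniform.

All encryptions are determined by the plaintexts and the pads $\mathbf y_i=\mathbf{As}_i+\mathbf e_i$. The last pad can be written as
$$\mathbf y_u=\mathbf A\bar{\mathbf s}+\sum_{i\in U}\mathbf e_i-\sum_{i<u}\mathbf y_i.\tag{3}$$
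In hybrid $r$, where $0\le r<n$, the pads with $i\le\min\{r,u-1\}$ are uniform, and $\mathbf y_u$ is still given by (3).

To compare hybrids $r-1$ and $r$, take a challenge $(\mathbf A,\mathbf y,\mathbf h)$. If $r<u$, set $\mathbf y_r=\mathbf y$, use $\mathbf h$ for $\mathbf e_r+\mathbf e_u$ in (3), and sample everything else. If $r\ge u$, the two hybrids agree. So consecutive hybrids are indistinguishable.

In the last hybrid, the ciphertexts of $U$ at time $j$ are uniform subject to having the sum
$$\langle\mathbf a_j,\bar{\mathbf s}\rangle+\sum_{i\in U}(x_{i,j}+e_{i,j}),$$
with fresh randomness for each $j$. Both claims follow. ∎

### 5.3 Lower bounds

The first two attacks use Prange's information-set method [20]. The second also uses the observation of [6] mentioned in the introduction.

**Lemma 6.** Suppose $\chi$ takes some value $e_0$ with probability $1-p\ge7/8$ modulo $q$. There are polynomial-time attacks on $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ with advantage at least $e^{-2p\kappa}/20$, and on $\Sigma_\chi$ with advantage at least $e^{-2p^2\kappa}/20$.

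*Proof.* A uniform square matrix over $\mathbb Z_q$ is invertible with probability at least $1/4$.

*DLWE.* Solve the first $\kappa$ equations as if all their errors were $e_0$, and call the solution $\hat{\mathbf s}$. Reject if the system is singular. Otherwise accept if the next sample has residual $e_0$ with respect to $\hat{\mathbf s}$.

This last test passes with probability $1/q$ for uniform inputs, and also for LWE inputs with $\hat{\mathbf s}\ne\mathbf s$. The advantage is therefore at least
$$\tfrac14(1-p)^\kappa(1-p-1/q)\ge e^{-2p\kappa}/20.$$

*The scheme.* Choose $U=\{1,2\}$ and request encryptions of $0$ at times $1,\dots,3\kappa$. This reveals $h_j=e_{1,j}+e_{2,j}$. Each $h_j$ equals $2e_0$ with probability at least $3/4$. By Markov's inequality, this happens for at least $\kappa$ indices with probability at least $5/8$.

If $h_j=2e_0$ and $e_{1,j}\ne e_0$, then also $e_{2,j}\ne e_0$. Hence
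$$\Pr[e_{1,j}\ne e_0\mid h_j=2e_0]\le\frac{p^2}{(1-p)^2}\le\frac43p^2.$$
Solve the equations of user $1$ at the first $\kappa$ such indices as if all errors were $e_0$. The errors at different times are independent given the $h_j$, and they are independent of $\mathbf A$. So the solution $\hat{\mathbf s}$ equals $\mathbf s_1$ with probability at least $\frac58\cdot\frac14\,e^{-2p^2\kappa}$.

At time $j=3\kappa+1$, submit the tuples $(0,1)$ and $(1,0)$. Output $c_{1,j}-\langle\mathbf a_j,\hat{\mathbf s}\rangle-e_0$ if it is a bit. If it is not, or if no $\hat{\mathbf s}$ was found, guess at random.

When $\hat{\mathbf s}=\mathbf s_1$, the answer is correct with probability at least $7/8$. When $\hat{\mathbf s}\ne\mathbf s_1$, the computed value is uniform and the answer is correct with probability $1/2$. The success probability thus exceeds $1/2$ by at least $\frac{15}{256}e^{-2p^2\kappa}$. ∎

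The third attack is the linearisation of Arora and Ge [2].

**Lemma 7.** If $q\to\infty$ and $\sigma^2\le C/\log\kappa$ for a constant $C$, then for some polynomial $\lambda$ the problem $\mathrm{DLWE}(\kappa,\lambda,q,\mathrm{DG}(\sigma))$ can be solved in polynomial time with advantage $3/4-o(1)$.

*Proof.* Fix an integer $B\ge1$ with $B^2/(2C)\ge2B+2$. There are $J=O(\kappa^{2B+1})$ monomials of degree at most $2B+1$ in $\kappa+1$ variables. Take $\lambda=\lceil J\log_2q\rceil+2$ samples. Using linear algebra, accept if a non-zero polynomial of degree at most $2B+1$ vanishes on all of them.

By the tail bound (4) in Appendix A, an error lies outside $[-B,B]$ with probability at most $2\kappa^{-2B-2}$. So $\prod_{|i|\le B}(y-\langle\mathbf a,\mathbf s\rangle-i)$ vanishes on all LWE samples with probability $1-o(1)$.

A fixed non-zero polynomial vanishes at a uniform point with probability at most $(2B+1)/q\le1/2$. Uniform samples are therefore accepted with probability at most $q^J2^{-\lambda}\le1/4$. ∎

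### 5.4 Combining security, privacy and accuracy

*Proof of Theorem 1.* For the first part, take the base from Lemma 2(1) with $\xi=\zeta/8$. Let $\chi_i=\mathrm{Pol}(\theta_i,1/t)$, where
$$\theta_1=3t\kappa^{-1+\zeta/2},\qquad\theta_2=3t\kappa^{-1/2+\zeta/4}.$$
Both parameters are at most $1$ for large $\kappa$. By Lemma 4, $\chi_1$ is $(t,\kappa^{1-\zeta/2})$-flat and $\chi_2$ is $(t,\kappa^{1/2-\zeta/4})$-flat. Hardness and security follow from Lemma 3, applied with $\zeta/2$, and Lemma 5.

The variances are at most $2\theta_it^2$. Since $6t^3\le\kappa^{3\zeta/8}$, they satisfy the stated bounds. A Pólya variable with $\theta\le1$ is stochastically dominated by one with $\theta=1$. Hence $\Pr[|e|>\kappa^\zeta]\le2e^{-\kappa^\zeta/t}$, which is negligible.

For the second part, let $e,e'\leftarrow\chi$ be independent. Then
$$2V=\mathbb E(e-e')^2\ge\Pr[e\ne e']\ge1-\max_x\chi(x).$$
So $p\le2V$ in Lemma 6. If either lower bound fails, the corresponding attack has inverse-polynomial advantage for infinitely many $\kappa$. ∎

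*Proof of Theorem 2.* For the first part, let $t\to\infty$ so slowly that $t\le\log\log\kappa$ and
$$t\log\frac{4\log\kappa}{\min\{\mu,1\}}=o(\log\kappa),\qquad\text{respectively}\qquad t=o(\sigma\sqrt{\log\kappa}).$$
The hypotheses on $\mu$ and $\sigma$ allow this. By Lemma 4, $\chi$ is $(t,\kappa^{o(1)})$-flat. Apply Lemma 2(2) with $\xi=1/16$, Lemma 3 with $\zeta=1/4$, and Lemma 5.

For the second part, use Lemma 2(3) instead. The displayed conditions still hold, because the first expression is $O(\log^{1/2}\kappa)$ and $t/\sigma=O(\log^{1/2-c/2}\kappa)$.

The third part is Lemma 7, applied along a subsequence on which $\sigma^2\log\kappa$ is bounded. ∎

**Remark 2.** In [24], security is deduced from DLWE without hints, through a generic theorem stated for possibly randomised weak pseudo-random functions. Under (LWE) and (LPN), this inference fails for general errors: DLWE is hard for $\chi_1$, but $\Sigma_{\chi_1}$ is insecure.

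Finally, we let the users add only the noise that privacy requires.

**Corollary 1.** Fix $\epsilon>0$ and $\zeta\in(0,1/2)$. Let $n\le\kappa^{1/2-\zeta}$, suppose that at least $\gamma n\ge1$ users are uncompromised, and let $\chi=\mathrm{Pol}(1/(\gamma n),\alpha)$.

1. Let $\alpha=\epsilon/(\lambda w)$. Under (LWE) and (LPN), $\Sigma_\chi$ is secure and preserves $\epsilon$-CDP for a change of one user's whole stream.
2. Let $\alpha=\epsilon/w$. Under (LWE), (LPN) and (SUM), $\Sigma_\chi$ is secure and preserves $\epsilon$-CDP for a change of one value.

For $\gamma=1$, the total error is exactly that of the geometric mechanism run by a trusted curator. If instead $\gamma n\ge\sqrt{\kappa\log\kappa}$, both schemes are insecure.

*Proof.* By Lemma 4, $\chi$ is $(t,nte^{\alpha t})$-flat. Put $\xi=\zeta/4$. Use Lemma 2(1) in the first case, and Lemma 2(2) with $t=\lfloor\log\log\kappa\rfloor$ in the second. In both cases $nte^{\alpha t}\le\kappa^{(1-\zeta)/2}$ for large $\kappa$, so Lemmas 3 and 5 apply.

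The errors of the uncompromised users sum to a $\mathrm{Pol}(1,\alpha)$ variable plus an independent variable. Each noisy sum is therefore $\alpha w$-differentially private. Composition and the simulation in Lemma 5 give $\epsilon$-CDP.

For the last claim, put $\theta=1/(\gamma n)$. Then
$$1-\chi(0)\le1-(1-e^{-\alpha})^{2\theta}=O(\theta\log\kappa).$$
So $p^2\kappa=O(\log\kappa)$ in Lemma 6. ∎

## 6 Conclusions

Under LWE and low-noise LPN, the least total error variance at which the scheme of Valovich and Aldà is secure is $n/\sqrt\kappa$, up to a factor $\kappa^\zeta$. It does not depend on the number of queries. With the additional assumption (SUM), the Arora–Ge attack marks the exact point at which discrete Gaussian errors become too narrow.

Our results are asymptotic and give only superpolynomial security, so they do not justify concrete parameters. Two questions remain open. For the Skellam distribution itself, we have not settled security at variance $\kappa^{-c}$ for a constant $0<c<1/2$. We also do not know whether (SUM) can be avoided in Theorem 2 for all polynomial moduli.

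## A Flatness of the Error Distributions

*Proof of Lemma 4.* It suffices to show $\chi(x)\le K\chi(x+g)$ for all $|g|\le t$ and all $x$ outside a set of negligible $\chi$-mass.

*Pólya.* The ratio $f(k+1)/f(k)=e^{-\alpha}(k+\theta)/(k+1)$ is at most $1$ and non-decreasing in $k$. Hence
$$\frac{f(k+t)}{f(k)}\ge e^{-\alpha t}\prod_{i=0}^{t-1}\frac{i+\theta}{i+1}\ge\frac{\theta e^{-\alpha t}}{t}.$$
Since $\chi(x)=\sum_{k\ge0}f(k)f(k+|x|)$, we obtain for every $x$
$$\chi(x+g)\ge\chi(|x|+t)\ge\frac{\theta e^{-\alpha t}}{t}\,\chi(x).$$

*Skellam.* By reproducibility we may assume $\mu\le1$. Put $\phi(k)=(\mu/2)^k/k!$, which decreases in $k$. Then
$$\chi(x)=e^{-\mu}\sum_{i\ge0}\frac{(\mu/2)^{2i+|x|}}{i!\,(i+|x|)!}$$
lies between $e^{-\mu}\phi(|x|)$ and $2e^{-\mu}\phi(|x|)$. In particular, the set $\{|x|>\log\kappa\}$ has negligible mass. For $|x|\le\log\kappa$,
$$\phi(|x+g|)\ge\phi(|x|+t)\ge\Big(\frac{\mu}{4\log\kappa}\Big)^t\phi(|x|).$$

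*Gaussian.* Summing $e^{-(i+j)^2/2\sigma^2}\le e^{-i^2/2\sigma^2}e^{-j^2/2\sigma^2}$ over $j\ge0$, with $i=\lceil X\rceil$, gives
$$\Pr[|e|\ge X]\le2e^{-X^2/2\sigma^2}.\tag{4}$$
Put $\rho=t/(\sigma\sqrt{\log\kappa})$, which tends to $0$, and $X=\sigma\sqrt{\log\kappa/\rho}$. The right side of (4) is then $2\kappa^{-1/(2\rho)}$, which is negligible. For $|x|\le X$,
$$\log\frac{\chi(x)}{\chi(x+g)}\le\frac{2Xt+t^2}{2\sigma^2}=\Big(\sqrt\rho+\frac{\rho^2}{2}\Big)\log\kappa=o(\log\kappa).\qquad∎$$

## B Additional Details for Section 4.3

We pass to a sparse secret and then round, following the ideas of [7, 12, 14, 16]. In the second case of the lemma, (SUM) takes the place of the leftover hash lemma.

*Proof of Lemma 2.* The integers $m$ and $N$ are chosen at the end. Put $\ell=tN$, and let $Q$ be the least prime above $2qtm\log\kappa$. Let $\mathbf z\in Z_{t,N}$ and $\mathbf C\in\mathbb Z_Q^{m\times\ell}$ be uniform. Suppose for now that both $\mathrm{LWE}(m,Q)$ samples and $(\mathbf C,\mathbf{Cz})$ are pseudo-random against circuits of size $\mathrm{poly}(\kappa)$.

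*A sparse secret.* Consider samples
$$(\mathbf a,y)=(\mathbf a_0+\mathbf f',\ \langle\mathbf a_0-\mathbf f',\mathbf z\rangle)\bmod1,\tag{5}$$
where $\mathbf a_0\in(\mathbb R/\mathbb Z)^\ell$ is uniform and $\mathbf f'\leftarrow\mathcal N(0,m/Q^2)^\ell$. Then $\mathbf a$ is uniform, and $y=\langle\mathbf a,\mathbf z\rangle+\nu$ with an independent $\nu\leftarrow\mathcal N(0,4tm/Q^2)$. We claim that these samples are pseudo-random.

Use LWE once for each column of $\mathbf C$. This replaces $\mathbf a_0$ by $\mathbf C^{\mathsf T}\mathbf b/Q+\mathbf f$, where each sample has a fresh uniform $\mathbf b$ and an independent copy $\mathbf f$ of $\mathbf f'$. A sample becomes
$$\big(\mathbf C^{\mathsf T}\mathbf b/Q+(\mathbf f+\mathbf f'),\ \ \langle\mathbf b,\mathbf{Cz}\rangle/Q+\langle\mathbf f-\mathbf f',\mathbf z\rangle\big)\bmod 1.$$
The Gaussian vectors $\mathbf f+\mathbf f'$ and $\mathbf f-\mathbf f'$ are independent. For every $\mathbf z$, the last error has law $\mathcal N(0,2tm/Q^2)$. So these samples can be generated from $(\mathbf C,\mathbf{Cz})$ alone, and we may replace $\mathbf{Cz}$ by a uniform vector.

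The $\ell+1$ coordinates now have independent uniform secrets and independent Gaussian errors of variance at least $m/Q^2$. A further $\ell+1$ uses of LWE make them uniform, which proves the claim.

*Rounding.* Map (5) to $\bar{\mathbf a}=\lfloor q\mathbf a\rceil$ and $\bar y=\lfloor qy\rceil$ modulo $q$. The vector $\bar{\mathbf a}$ is uniform. The remainder $q\mathbf a-\bar{\mathbf a}$ is independent of it and uniform on $[-\frac12,\frac12)^\ell$. Hence $\bar y=\langle\bar{\mathbf a},\mathbf z\rangle+g$, where $g$ is independent of $(\bar{\mathbf a},\mathbf z)$ and has the law $D$ of
$$\lfloor U_1+\dots+U_t+q\nu\rceil,\qquad U_i\text{ independent and uniform on }[-\tfrac12,\tfrac12).$$
Adding $\langle\bar{\mathbf a},\mathbf s\rangle$ to $\bar y$ for a uniform $\mathbf s$ makes the secret uniform. Both operations take uniform samples to uniform samples, so $\mathrm{DLWE}(\ell,\lambda,q,D)$ is hard.

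The standard deviation of $q\nu$ is at most $1/\log\kappa$. Thus $|g|\le t/2+1\le t$ except with negligible probability. The variable being rounded has a symmetric log-concave density, so $0$ is a most likely value of $g$. This gives $D(0)\ge1/(3t)$ for large $\kappa$.

*Parameters.* By the leftover hash lemma, $(\mathbf C,\mathbf{Cz})$ is within statistical distance $\frac12\sqrt{Q^m/N^t}$ of uniform.

1. Take $N=2$ and $m=\lceil\sqrt t\,\rceil$. The distance is negligible, and (LWE) applies because $\kappa$ and $Q$ are polynomial in $m$.
2. Take $N=\lfloor\kappa^{\xi/2}\rfloor$ and $m=\lceil N^{c_0}\rceil$. Both (LWE) and (SUM) apply directly.
3. Choose $c\in(0,1/4)$ with $b_1(3/2-3c)>1$ and $b_0(3/2-3c)>c$. Take $N=\lfloor\kappa^{\xi/2}\rfloor$ and $m=\lceil\log^{3/2-3c}\kappa\rceil$. Then $\log Q=O(\log^c\kappa)=o(m^{b_0})$ and $2^{m^{b_1}}=\kappa^{\omega(1)}$, so (xLWE) applies. Finally, $m\log Q=O(\log^{3/2-2c}\kappa)$ and $t\log N=\Omega(\log^{3/2-c}\kappa)$, so the distance is negligible.

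In all three cases $\ell\le\kappa^\xi$ for large $\kappa$. ∎
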